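\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\W}{\mathcal{W}_\varphi}
\newcommand{\eps}{\varepsilon}
\title{Angle-Weighted Residual Kaczmarz Methods with Oblique Projection: Sharp Dimension-Free Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A Kaczmarz step with oblique projection reduces the squared error by $r^2/s^2$, where $r$ is the weighted residual of the new row and $s$ is the sine of its angle with the previous row. The MWRKO method of Wang, Li, Bao and Liu maximizes $|r|$ and ignores $s$. We ask how much weight the angle can be given. For the rule that maximizes $|r|/\varphi(s)$, we determine the worst-case error over systems of all sizes whose solution is a combination of the normalized rows with coefficients of $\ell^1$-norm at most one. This error tends to zero if and only if $\int_0^1\varphi(s)\,ds/s=\infty$. In particular, the rule that takes the largest decrease at every step has no dimension-free rate, and it can fail to converge on an infinite system. For MWRKO itself the error after $k$ steps has exact order $k^{-0.1035\ldots}$, whereas the same selection rule with orthogonal projection has the exponent $0.182\ldots$.
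\end{abstract}

\section{Introduction}
Let
\begin{equation}\label{sys}
Ax=b,\qquad A\in\mathbb{R}^{m\times n},\quad b\in\mathbb{R}^m,
\end{equation}
be a consistent linear system with nonzero rows $a_i^T$ and least-norm solution $x^*=A^\dagger b$.

The Kaczmarz method \cite{K} approaches $x^*$ by projecting orthogonally onto one equation at a time. The equation may be chosen at random \cite{SV}, by the largest weighted residual (the MWRK method \cite{Mc}), or by a mixture of the two \cite{BW}. When rows are nearly parallel, it helps to satisfy two equations at once \cite{NW}. The oblique projection of \cite{LWBX,WLBL} does so by moving to the new hyperplane inside the previous one. Wang, Li, Bao and Liu \cite{WLBL} combined it with the rules of \cite{Mc} and \cite{BW}, and called the resulting methods MWRKO and GRKO. Su, Han, Zeng and Xie \cite{SHZX} identified the step with the inertial step of \cite{HWD} and sharpened the analysis of the greedy randomized rule. The convergence factors in these papers involve the smallest nonzero singular value of $A$, so they lose their content as $A$ becomes ill conditioned.

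Both rules in \cite{WLBL} were designed for orthogonal projection, where the row with the largest weighted residual $|r|$ also gives the longest step. An oblique step has length $|r|/s$, where $s$ is the sine of the angle between the two rows. It is therefore tempting to maximize $|r|/s$. We call this the \emph{exact gain rule}. If $AA^T$ is stored, it costs $O(m)$ operations per selection, like MWRKO. Similar rules are used for support vector machines \cite{FCL,GI}, and in \cite{GI} one index is also kept from the previous step. When \emph{all} earlier equations are kept, the largest residual and the exact gain enjoy the same dimension-free bound \cite{BCDD}. This leads to our question:
\begin{quote}
\emph{How much weight can the selection rule of the oblique method give to the angle?}
\end{quote}

We study the rules that maximize $|r|/\varphi(s)$, for weights $\varphi$ between $\varphi(s)=1$ and $\varphi(s)=s$. All of them satisfy the linear bound of \cite{WLBL} (Remark 1), so a different measure is needed to tell them apart. We use the standard one from greedy approximation. For $x$ in the row space put
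$$|x|_A=\min\Big\{\sum_i|y_i|\,\|a_i\|:\ x=A^Ty\Big\}.$$
Let $\W(k)$ be the supremum of $\|x^{(k)}-x^*\|$, with $x^{(0)}=0$, over all systems \eqref{sys} of any size with $|x^*|_A\le1$ and all ways of breaking ties. We prove that $\W(k)\to0$ if and only if $\int_0^1\varphi(s)\,ds/s=\infty$, and we find the asymptotics of $\log\W(k)$ whenever this holds. Some cases are listed in Table \ref{tab}.

\begin{table}[H]
\centering
\caption{Worst-case error after $k$ steps, up to constant factors}\label{tab}
\begin{tabular}{lll}
\toprule
rule & $\varphi(s)$ & $\W(k)$\\
\midrule
MWRKO & $1$ & $k^{-0.1035\ldots}$\\
clipped gain & $\max\{s,t\}$, $0<t\le1$ & $k^{-\alpha(t)}$, see \eqref{alpha}\\
logarithmic weight & $1/\log(e/s)$ & $(\log k)^{-1/4}$\\
power weight, exact gain & $s^p$, $0<p\le1$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

The closest earlier results concern orthogonal projection. MWRK is the pure greedy algorithm, or matching pursuit, for the dictionary of normalized rows; see \cite{BK,ST} for this connection. DeVore and Temlyakov \cite{DT} bounded its error by $k^{-1/6}|x^*|_A$. The exponent was improved in \cite{KT}, and then to $0.182\ldots$ by Sil'nichenko \cite{Sil}. Klusowski and Siegel \cite{KS}, building on constructions that go back to \cite{LT2}, showed that no larger exponent is possible. Our upper bounds adapt the arguments of \cite{DT,KT,Sil}, and our equation for the exponent is Sil'nichenko's with a different constant. From \cite{LT2,KS} we take the ideas of a self-similar error sequence and of a target that is a combination of two nearby rows. Our integral test resembles the condition $\sum t_k/k=\infty$ for the weak greedy algorithm with a prescribed monotone weakness sequence \cite{T,LT1}. Here no such sequence is prescribed: the weakness is set by the angles that the method meets. We know of no published dimension-free analysis of the error of the greedy oblique methods.

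Section 2 defines the methods and proves three lemmas. Section 3 contains the upper bounds, the matching lower bounds and the convergence criterion. Section 4 works out two $5\times4$ examples, and Section 5 concludes.

Throughout, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the inner product and norm of a real Euclidean or Hilbert space, and $\log$ is the natural logarithm. We write $e_k=x^*-x^{(k)}$ and $r^{(k)}=Ae_k$, and $s_{ij}$ is the sine of the angle between $a_i$ and $a_j$. The weighted residual of row $i$ is $|r_i^{(k)}|/\|a_i\|$. The symbol $\asymp$ means equality up to positive factors depending only on $\varphi$.

\section{Angle-Weighted Method with Oblique Projection and its Lemmas}
A \emph{weight} is a function $\varphi:(0,1]\to(0,1]$ such that $\varphi(1)=1$, $\varphi(s)$ is nondecreasing and $\varphi(s)/s$ is nonincreasing. Thus $s\le\varphi(s)\le1$. We always write
$$t=\lim_{s\to0+}\varphi(s).$$
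Neither the method nor $|\cdot|_A$ is affected by scaling the equations. We therefore assume $\|a_i\|=1$, except in the constructions of Sections 3.2 and 4.

\begin{algorithm}[H]
\caption{Angle-Weighted Residual Kaczmarz Method with Oblique Projection}
\begin{algorithmic}[1]
\Require $A$ with unit rows, $b$, a weight $\varphi$, $x^{(0)}=0$
\State Choose $i_1$ maximizing $|r_j^{(0)}|$ and set $x^{(1)}=r^{(0)}_{i_1}a_{i_1}$
\For{$k=1,2,\ldots$, as long as $r^{(k)}\ne0$}
\State Among all $j$ with $s_{i_kj}>0$, choose $i_{k+1}$ maximizing the \emph{score} $|r_j^{(k)}|/\varphi(s_{i_kj})$
\State $w=a_{i_{k+1}}-\ip{a_{i_k}}{a_{i_{k+1}}}a_{i_k}$
\State $x^{(k+1)}=x^{(k)}+r^{(k)}_{i_{k+1}}\,w/\|w\|^2$
\EndFor
\end{algorithmic}
\end{algorithm}

If the algorithm stops, all later iterates are taken to be $x^*$. For the steps that are performed, put $s_0=1$, $s_k=s_{i_ki_{k+1}}$ for $k\ge1$, and
$$E_k=\|e_k\|^2,\qquad R_k=\|r^{(k)}\|_\infty,\qquad \rho_k=|r^{(k)}_{i_{k+1}}|.$$
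The projection property in the first lemma is from \cite{WLBL,SHZX}.

\begin{lemma}\label{step}
For $k\ge1$, $e_{k+1}$ is the orthogonal projection of $e_k$ onto $\{a_{i_k},a_{i_{k+1}}\}^\perp$. For $k\ge0$,
\begin{equation}\label{basic}
\ip{e_k}{e_{k+1}}=E_{k+1},\qquad E_k-E_{k+1}=\frac{\rho_k^2}{s_k^2},\qquad \varphi(s_k)R_k\le\rho_k\le R_k.
\end{equation}
\end{lemma}
\begin{proof}
The case $k=0$ is clear, and $e_1\perp a_{i_1}$. Suppose $e_k\perp a_{i_k}$. Then $\ip{e_k}{w}=r^{(k)}_{i_{k+1}}$, so the step removes the component of $e_k$ along $w$. The vectors $a_{i_k}$ and $w$ form an orthogonal basis of the span of the two rows, and $\|w\|=s_k$. This proves the projection property and the two identities. A row parallel to $a_{i_k}$ has residual zero. Hence a row attaining $R_k>0$ is eligible, and its score is at least $R_k$. So $\rho_k/\varphi(s_k)\ge R_k$.
\end{proof}

\begin{lemma}\label{growth}
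Let $|x^*|_A\le1$, and define $B_0=1$, $B_{k+1}=B_k+2\rho_k/s_k^2$. Then $|e_k|_A\le B_k$ and $|e_k-e_l|_A\le B_l-B_k$ for $l\ge k$. Moreover,
\begin{equation}\label{EB}
E_k-E_{k+1}=\frac{\rho_k}{2}(B_{k+1}-B_k),\qquad E_k\le R_kB_k,\qquad E_k\le\frac{B_k^2}{k+1}.
\end{equation}
\end{lemma}
\begin{proof}
The bounds on $|\cdot|_A$ follow from $|w|_A\le2$, and the identity follows from \eqref{basic}. For every $x$ in the row space,
\begin{equation}\label{dual}
|\ip{e_k}{x}|\le R_k|x|_A.
\end{equation}
Taking $x=e_k$ gives $E_k\le R_kB_k$. Since $\varphi(s)\ge s$, we obtain $E_k-E_{k+1}\ge R_k^2\ge E_k^2/B_k^2$. Thus $z_k=\|e_k\|/B_k$ satisfies $z_0\le1$ and $z_{k+1}^2\le z_k^2(1-z_k^2)$. Hence $z_{k+1}^{-2}\ge z_k^{-2}+1$, which gives the last bound.
\end{proof}

The exponents are defined as follows. For $0\le\gamma\le1$ let
$$\lambda=(1+\gamma)^{1/(2+\gamma)},\qquad M(\gamma)=\min_{x\ge1}\,(x-1+x^{-1-\gamma})=\lambda-1+\lambda^{-1-\gamma},\qquad \Lambda=\frac1{M(\gamma)}.$$

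\begin{lemma}\label{root}
For each $t\in[0,1]$ the equation $\gamma M(\gamma)=t/2$ has exactly one root $\gamma\in[0,1]$. At this root $\gamma<0.53$, $\log\lambda<0.17$ and $1\le\Lambda\le\lambda$. If $t>0$, then $\gamma>0$ and $\Lambda<\lambda$.
\end{lemma}
\begin{proof}
Since $\lambda$ is a critical point of the minimized function, $M'=-\lambda^{-1-\gamma}\log\lambda$. Hence $(\gamma M)'\ge\lambda^{-1-\gamma}(1-\gamma\log\lambda)>0$. The function $\log\lambda$ is also increasing on $[0,1]$. At $\gamma=0.53$ we have $\gamma M=0.506\ldots$ and $\log\lambda=0.168\ldots$. Taking $x=1$ shows that $M\le1$. Finally, $\lambda^{-\gamma}\ge1-\gamma(\lambda-1)$ gives $\lambda M-1\ge(\lambda-1)(\lambda-\gamma)$.
\end{proof}

From now on $\gamma,\lambda,\Lambda$ belong to this root, so that $2\gamma=\Lambda t$, and
\begin{equation}\label{alpha}
\alpha=\alpha(t)=\frac{\gamma}{2(2+\gamma)}.
\end{equation}
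For $t=1$ we get $\gamma=0.5223\ldots$ and $\alpha=0.1035\ldots$. For $t=0$ we get $\gamma=0$ and $\lambda=\Lambda=1$.

\section{Dimension-Free Convergence of the Angle-Weighted Methods}
\subsection{Upper Bounds}
The first bound holds for every weight.

\begin{theorem}\label{up1}
For all $k\ge1$,
$$\W(k)\le\exp\Big(\frac14-\int_{k^{-1/2}}^1\frac{\varphi(s)}{4+\varphi(s)}\,\frac{ds}{s}\Big).$$
\end{theorem}
\begin{proof}
Assume $|x^*|_A\le1$ and $e_k\ne0$. Put $z_j=\|e_j\|/B_j$, and for $j<k$ put $\varphi_j=\varphi(s_j)$ and $\ell_j=\log(\|e_j\|/\|e_{j+1}\|)$. By \eqref{basic} and \eqref{EB},
$$2\ell_j\ge\frac{E_j-E_{j+1}}{E_j}\ge\frac{\varphi_j}{2}\,\frac{B_{j+1}-B_j}{B_j}\ge\frac{\varphi_j}2\log\frac{B_{j+1}}{B_j}.$$
Also $\|e_j\|\ge\rho_j/s_j\ge\varphi_jE_j/(s_jB_j)$. Since $\log(z_j/z_{j+1})=\ell_j+\log(B_{j+1}/B_j)$, these inequalities give
\begin{equation}\label{ell}
\ell_j\ge\frac{\varphi_j}{4+\varphi_j}\log\frac{z_j}{z_{j+1}},\qquad z_j\le\frac{s_j}{\varphi_j}.
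\end{equation}
Let $q(z)=\varphi_j$ on $(z_{j+1},z_j]$ and $q(z)=1$ on $(z_0,1]$. We have $z_0=\|e_0\|$ and $z_k<k^{-1/2}$. Summing over $j$,
\begin{equation}\label{qint}
\log\frac1{\|e_k\|}\ge\int_{k^{-1/2}}^1\frac{q(z)}{4+q(z)}\,\frac{dz}{z}.
\end{equation}

It remains to compare $q$ with $\varphi$. If $q(z)=\varphi_j\le p<1$, then $z\le s_j/\varphi_j$, and the two monotonicity properties of a weight give
$$\varphi(pz)\le\max\{1,pz/s_j\}\,\varphi_j\le p.$$
So $\varphi(pz)>p$ implies $q(z)>p$. For the measure $dz/z$ on $[k^{-1/2},1]$, the set $\{q>p\}$ therefore has measure at least that of $\{\varphi>p\}$ minus $\log(1/p)$. Integrate this over $p\in(0,1)$ against the derivative of $p/(4+p)$, which lies between $0$ and $1/4$. We find that replacing $q$ by $\varphi$ in \eqref{qint} costs at most $\frac14\int_0^1\log(1/p)\,dp=\frac14$.
\end{proof}

For MWRKO this gives the exponent $1/10$. The sharp exponent comes from comparing the errors at two different times.

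\begin{theorem}\label{up2}
If $t>0$, then for all $k\ge1$,
$$\W(k)\le\Big(\frac{\lambda}{\lambda-\Lambda}\Big)^{1/(2+\gamma)}k^{-\alpha}.$$
\end{theorem}
\begin{proof}
Let $E(x)$ be the piecewise linear function with $E(B_k)=E_k$. If $B_\infty=\sup_kB_k$ is finite, then $E_k\to0$ by \eqref{EB}, and we set $E=0$ on $[B_\infty,\infty)$. Then $E$ is Lipschitz on $[1,\infty)$. On $(B_k,B_{k+1})$ the function $D=-E'$ equals $\rho_k/2\ge tR_k/2$.

Let $x\in(B_k,B_{k+1})$ and $y\in(B_l,B_{l+1})$ with $x\le y$. We claim that
\begin{equation}\label{two}
E(x)\le R_k(y-x)+R_l\,x.
\end{equation}
For $l=k$ this follows from $E_k\le R_kB_k$. For $l>k$, \eqref{basic} and \eqref{dual} give
$$E_{k+1}=\ip{e_k}{e_{k+1}-e_l}+\ip{e_l}{e_k}\le R_k(y-B_{k+1})+R_l\,x.$$
Adding $E(x)-E_{k+1}\le R_k(B_{k+1}-x)$ proves \eqref{two}. If $y>B_\infty$, the same argument with $e_l\to0$ gives \eqref{two} without its last term. Taking $y=\lambda x$ and using $2\gamma/t=\Lambda$, we get for almost every $x\ge1$
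$$\gamma x^{\gamma-1}E(x)\le\Lambda x^\gamma\big[(\lambda-1)D(x)+D(\lambda x)\big].$$
Let $J(X)=\int_1^Xx^\gamma D(x)\,dx$. Integration over $[1,X]$, by parts on the left, yields
$$X^\gamma E(X)-E(1)+J(X)\le\Lambda(\lambda-1)J(X)+\Lambda\lambda^{-1-\gamma}J(\lambda X).$$
The two coefficients on the right add up to $1$. Therefore
$$X^\gamma E(X)\le1+\Lambda\lambda^{-1-\gamma}\big(J(\lambda X)-J(X)\big)\le1+\frac\Lambda\lambda X^\gamma E(X).$$
Thus $E_k\le CB_k^{-\gamma}$ with $C=\lambda/(\lambda-\Lambda)$. Together with $E_k\le B_k^2/k$, this gives $E_k^{2+\gamma}\le C^2k^{-\gamma}$.
\end{proof}

\noindent{\bf Remark 1.} Let $\Delta=\max_{i,j}s_{ij}^2$. For $k\ge1$ the winning score is at least $R_k/\varphi(\sqrt\Delta)$, and $\varphi(s_k)/s_k\ge\varphi(\sqrt\Delta)/\sqrt\Delta$. Hence $E_k-E_{k+1}\ge R_k^2/\Delta$. This is the only property of the selection rule that is needed for the linear bound on MWRKO in \cite{WLBL}, so that bound holds for every weight.

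\medskip
\noindent{\bf Remark 2.} After its first step, GRKO satisfies $\rho_k\ge R_k/\sqrt2$, and hence $E_k-E_{k+1}\ge R_k^2/2$. The proofs of Lemma \ref{growth} and Theorem \ref{up2}, started at $e_1$, show that its error is $O(k^{-\alpha(1/\sqrt2)})|x^*|_A$ on every run, where $\alpha(1/\sqrt2)=0.076\ldots$. We do not claim that this exponent is sharp.

\subsection{Lower Bounds}
We first prescribe the errors and then build rows that produce them. Lemma \ref{curve} gives a curve on which the argument of Theorem \ref{up2} is tight. Lemma \ref{seq} turns this curve into a sequence of successive projections. Each projection is then carried out by a pair of nearly parallel rows.

\begin{lemma}\label{curve}
There is a continuous curve $F$ from $(0,\infty)$ to a Hilbert space such that $\Gamma(x,y)=\ip{F(x)}{F(y)}$ is homogeneous of degree $-\gamma$, $\Gamma(1,1)=1$, and for all $x,x',y>0$,
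\begin{equation}\label{Gam}
|\Gamma(x,y)-\Gamma(x',y)|\le\Lambda y^{-1-\gamma}|x-x'|,\qquad 0\le\Gamma(x,y)\le\Lambda y^{-1-\gamma}x.
\end{equation}
\end{lemma}
\begin{proof}
Put $\psi(x)=1-\Lambda(x-1)$ on $[1,\lambda]$ and $\psi(x)=\Lambda x^{-1-\gamma}$ on $[\lambda,\infty)$. By the definitions of $\Lambda$ and $\lambda$, the values and the derivatives agree at $\lambda$. So $\psi$ is positive and $C^1$, with $-\Lambda\le\psi'<0$. Define $\Gamma(x,y)=\Gamma(y,x)=x^{-\gamma}\psi(y/x)$ for $x\le y$.

It suffices to check \eqref{Gam} for $y=1$. We have $\Gamma(x,1)=\Lambda x$ for $x\le1/\lambda$, and $\Gamma(x,1)=\psi(x)$ for $x\ge1$. In between, $\Gamma(x,1)=(1+\Lambda)x^{-\gamma}-\Lambda x^{-1-\gamma}$. Its second derivative there is
$$(1+\gamma)x^{-3-\gamma}\big[\gamma(1+\Lambda)x-\Lambda(2+\gamma)\big]<0,$$
so its slope decreases from $\Lambda$ to $\Lambda-\gamma>0$. This proves \eqref{Gam}.

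Next, $\Gamma(e^u,e^v)=e^{-\gamma(u+v)/2}\Psi(u-v)$ with $\Psi(u)=e^{\gamma|u|/2}\psi(e^{|u|})$. Let $d=1+\gamma/2$. Then $\Psi(u)=(1+\Lambda)e^{\gamma|u|/2}-\Lambda e^{d|u|}$ for $|u|\le\log\lambda$, and $\Psi(u)=\Lambda e^{-d|u|}$ otherwise. The Fourier transform of the distribution $d^2\Psi-\Psi''$ is
$$(d^2+z^2)\widehat\Psi(z)=2\Lambda-\gamma+2(1+\Lambda)(1+\gamma)\int_0^{\log\lambda}e^{\gamma u/2}\cos(zu)\,du.$$
By Lemma \ref{root} and $2\cdot1.53\cdot1.05\cdot0.17<0.55$, the right side is at least $2\Lambda-0.53-0.55(1+\Lambda)>0$. Hence $\Psi$ is positive definite. So $\Gamma$ is a continuous positive semidefinite kernel, and it is the Gram kernel of a continuous curve.
\end{proof}

Let $u_0$ be a large number that depends only on $\varphi$. In the rest of this subsection the constants in $O(\cdot)$ are absolute. Put
$$h_k=u_k^{-6},\qquad u_{k+1}=u_k+h_k,\qquad \eps_k=u_k^4e^{-u_k},$$
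so that $u_k\to\infty$. With $c=(2-\gamma)/\Lambda\in[1,2]$, define for $u\ge u_0$
$$\chi(u)=\varphi(u^4e^{-u})-t+u^{-3/2},\qquad \delta(u)=\frac{\chi(u)}{c-\chi(u)/2},\qquad\delta_k=\delta(u_k).$$
Both functions decrease to zero. We may assume $\chi\le1/2$, and then $\chi/2\le\delta\le2\chi\le1$. The function $\delta$ is chosen so that
\begin{equation}\label{choice}
\frac{2(\gamma+\delta_k)}{\Lambda(1+\delta_k/2)}=t+\chi(u_k)=\varphi(\eps_k)+u_k^{-3/2}.
\end{equation}
Finally let $\mu_0=1$, $\mu_{k+1}=\mu_ke^{-\delta_kh_k/2}$, and
$$\bar F_k=\int_0^1F\big(e^{u_k+\sigma/u_k^2}\big)\,d\sigma,\qquad g_k=\mu_k\bar F_k,\qquad T_k=\Lambda\mu_ke^{-(1+\gamma)u_k}.$$

\begin{lemma}\label{seq}
If $u_0$ is large enough, then
\begin{equation}\label{gnorm}
\|g_k\|^2=\mu_k^2e^{-\gamma u_k}\big(1+O(u_k^{-2})\big),
\end{equation}
and there are vectors $f_k$ with $\|f_k\|\ge\|g_k\|$ and vectors $v_j,q_j$ such that, for $k\ge1$ and $j\ge0$:
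\begin{enumerate}
\item[(a)] $f_1=2e^{u_1}v_0$, the difference $f_k-f_{k+1}$ is a multiple of $v_k$, and $f_{k+1}\perp v_k,q_k$;
\item[(b)] $\ip{q_j}{f_k}=0$ and $|\ip{v_j}{f_k}|\le T_k$ if $j\ne k$;
\item[(c)] $\ip{q_k}{f_k}=2T_k$ and $\ip{v_k}{f_k}=\frac12\tau_kT_k$, where $\varphi(\eps_k)+u_k^{-2}\le\tau_k=O(1)$;
\item[(d)] $\|q_j\|+\|v_j\|\le\eps_j/2$.
\end{enumerate}
For any $N\ge1$, one can change $f_{N+1}$ and $v_N$ so that (a)--(d) still hold for $j,k\le N$, and in addition:
\begin{enumerate}
\item[(e)] $f_{N+1}=\frac12g_N+\frac12\|g_N\|\xi$, where the unit vector $\xi$ is orthogonal to $g_N$, to $f_1,\dots,f_N$, to $q_0,\dots,q_N$ and to $v_0,\dots,v_{N-1}$. Also $\|g_N\|\,|\ip{v_N}{\xi}|\le T_N$, and $|\ip{q_j\pm v_j}{f_{N+1}}|\le T_N$ for $j\le N$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Estimates for $g_k$.} Write $\nu_k=\mu_k^2e^{-\gamma u_k}$. By homogeneity, $\|g_k\|^2=\nu_kL(u_k^{-2})$ with $L(z)=\int_0^1\!\int_0^1\Gamma(e^{z\sigma},e^{z\sigma'})\,d\sigma\,d\sigma'$. By \eqref{Gam}, $L$ is Lipschitz on $[0,1]$, and $L(0)=1$. This gives \eqref{gnorm}. Since $\nu_{k+1}=\nu_ke^{-(\gamma+\delta_k)h_k}$, it also gives
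\begin{equation}\label{dec}
\|g_k\|^2-\|g_{k+1}\|^2=\nu_kh_k\big(\gamma+\delta_k+O(u_k^{-2})\big).
\end{equation}
We have
\begin{equation}\label{split}
g_j-g_{j+1}=\mu_j\big[(\bar F_j-\bar F_{j+1})+(1-e^{-\delta_jh_j/2})\bar F_{j+1}\big].
\end{equation}
The vector $\bar F_j$ is the mean of $F(e^u)$ over $[u_j,u_j+u_j^{-2}]$. The uniform densities on two consecutive intervals differ by $2h_ju_j^2$ in $L^1$, and $\|F(e^u)\|=e^{-\gamma u/2}$. Hence
\begin{equation}\label{smooth}
\|g_j-g_{j+1}\|^2=O(\nu_jh_j^2u_j^4)=O(\nu_jh_ju_j^{-2}).
\end{equation}
For $\sigma\in[0,1]$ the map $u\mapsto u+\sigma/u^2$ is increasing and $1$-Lipschitz on $[u_0,\infty)$. Applying the two inequalities \eqref{Gam} to the two terms of \eqref{split}, we obtain for all $j,k\ge0$
\begin{equation}\label{cross}
|\ip{g_j-g_{j+1}}{g_k}|\le\beta_jT_k,\qquad\text{where }\ \beta_j=\mu_jh_j(1+\delta_j/2)\,e^{u_j+2/u_j^2}.
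\end{equation}
In the same way,
\begin{equation}\label{first}
0\le\ip{g_1}{g_k}\le e^{u_1+1/u_1^2}\,T_k.
\end{equation}

\emph{The vectors.} By \eqref{dec} and \eqref{smooth},
\begin{equation}\label{omega}
\omega_{k+1}^2:=\ip{g_k-g_{k+1}}{g_{k+1}}=\tfrac12\nu_kh_k\big(\gamma+\delta_k+O(u_k^{-2})\big).
\end{equation}
This is positive, because $\delta_k\ge\frac12u_k^{-3/2}$. Enlarge the space by orthonormal vectors $\xi_1,\xi_2,\ldots$ orthogonal to the curve $F$. For $k\ge1$ put
$$f_k=g_k+\omega_k\xi_k,\qquad v_k=\frac{f_k-f_{k+1}}{\beta_k},\qquad q_k=\frac{2T_k}{\omega_k}\,\xi_k,$$
and put $v_0=\frac12e^{-u_1}f_1$, $q_0=0$. The stated inner products with the $q_j$ are immediate. The definition of $\omega_{k+1}$ says that $v_k\perp f_{k+1}$, which completes (a) and gives (b) for $k=j+1\ge2$. For $j\ge1$ and $k\notin\{j,j+1\}$, (b) is \eqref{cross}. For $j=0$ it follows from \eqref{first} and $\omega_1^2=O(h_0)\|g_1\|^2$.

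Next, $\|f_k-f_{k+1}\|^2=\|g_k-g_{k+1}\|^2+\omega_k^2+\omega_{k+1}^2$. We have $\delta_{k-1}\ge\delta_k$ and $\nu_{k-1}h_{k-1}=\nu_kh_k(1+O(h_k))$. So \eqref{smooth} and \eqref{omega} give
$$\nu_kh_k\big(\gamma+\delta_k-O(u_k^{-2})\big)\le\|f_k-f_{k+1}\|^2=O(\nu_kh_k).$$
By (a), $\tau_k=2\|f_k-f_{k+1}\|^2/(\beta_kT_k)$, and $\beta_kT_k=\Lambda\nu_kh_k(1+\delta_k/2)e^{2/u_k^2}$. Thus $\tau_k=O(1)$, and \eqref{choice} gives $\tau_k\ge\varphi(\eps_k)+u_k^{-3/2}-O(u_k^{-2})$. This proves (c). The same estimates give $\|v_k\|=O(u_k^3e^{-u_k})$, $\|q_k\|=O(u_k^{15/4}e^{-u_k})$ and $\|v_0\|\le e^{-u_1}$, which proves (d).

\emph{The finite version.} Take $\xi=\xi_{N+1}$, define $f_{N+1}$ as in (e), and put $v_N=(f_N-f_{N+1})/\beta$ with $\beta=\frac23\|g_N\|^2/T_N$. Then $\ip{f_N}{f_{N+1}}=\frac12\|g_N\|^2=\|f_{N+1}\|^2$, so (a) holds. Since $\|f_N-f_{N+1}\|^2=\frac12\|g_N\|^2+\omega_N^2$, we get $\tau_N=\frac32+O(h_N)$ and $\|v_N\|=O(e^{-u_N})$. So (c) and (d) hold. By \eqref{gnorm},
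\begin{equation}\label{ratio}
T_k/\|g_k\|=\Lambda e^{-(1+\gamma/2)u_k}\big(1+O(u_k^{-2})\big).
\end{equation}
Hence for $k<N$ we have $|\ip{v_N}{f_k}|=|\ip{g_N}{g_k}|/(2\beta)\le\frac34T_N\|g_k\|/\|g_N\|\le T_k$, which is (b). Finally, $\|g_N\|\,|\ip{v_N}{\xi}|=\frac34T_N$. The last bound in (e) follows from \eqref{cross} and \eqref{first} if $j<N$, and from (a) if $j=N$.
\end{proof}

For $p=1,2$ let
$$I_p(k)=\int_{k^{-1/2}}^1(\varphi(s)-t)^p\,\frac{ds}{s}.$$

\begin{theorem}\label{low}
There is a constant $c_\varphi>0$ such that for all $K\ge1$,
$$\W(K)\ge\begin{cases}c_\varphi K^{-\alpha}\exp\big(-2I_1(K)\big),&t>0,\\[2pt] c_\varphi\exp\big(-\frac14I_1(K)-2I_2(K)\big),&t=0.\end{cases}$$
The bounds hold however ties are broken.
\end{theorem}
\begin{proof}
\emph{The system.} Let $N\ge1$ be the least index with $\|g_N\|>8\sqrt K\,T_N$. By \eqref{ratio} it exists, and
\begin{equation}\label{uN}
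e^{u_N}\le C_\varphi K^{1/(2+\gamma)}.
\end{equation}
Use the finite version of Lemma \ref{seq}, and add new orthonormal vectors $\zeta_0,\dots,\zeta_N$ orthogonal to all previous ones. The $k$th \emph{pair} of rows is
$$a_0^\pm=\zeta_0\pm v_0,\qquad a_k^\pm=\zeta_k+\kappa_k\zeta_{k-1}+q_k\pm v_k\quad(1\le k\le N),$$
where $\kappa_k=-\ip{q_{k-1}-v_{k-1}}{q_k+v_k}$. This choice makes $a_k^+\perp a_{k-1}^-$.

Let $\eta$ be the unit vector in the direction of $\xi-\ip{\xi}{a_N^-}\zeta_N$. It is orthogonal to $f_1,\dots,f_N$, to $g_N$, and to all the rows above except $a_N^+$, for which $\ip{a_N^+}{\eta}=2\ip{v_N}{\eta}$. Add $K-1$ more dimensions. In their span with $\eta$, choose an orthonormal basis $p_1,\dots,p_K$ with $\ip{p_l}{\eta}=K^{-1/2}$ for all $l$. These are the remaining rows.

Identify the span of all rows with $\mathbb{R}^n$, and let $b=Af_1$. Since $f_1=e^{u_1}(a_0^+-a_0^-)$, we have $x^*=f_1$ and $|x^*|_A\le4e^{u_1}$. By (d), $|\kappa_k|\le\eps_{k-1}\eps_k/4$, and the rows have the following properties:
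\begin{itemize}
\item All rows have norm at least $1$. Both $\|a_k^\pm\|^2$ and $\ip{a_k^+}{a_k^-}$ equal $1+O(\eps_k)$.
\item The sine of the angle between $a_k^+$ and $a_k^-$ is at most $2\|v_k\|\le\eps_k$.
\item A row of pair $k$ and a row outside this pair have inner product at most $\eps_k$ in modulus. Since $\varphi(s)\ge s$, the weight of their angle is $1-O(\eps_k)$.
\end{itemize}

\emph{The first $2N$ steps.} We claim that the method selects $a_1^+,a_1^-,\dots,a_N^+,a_N^-$ in this order, and that $e_{2k}=f_{k+1}$. Suppose that $e_{2k-2}=f_k$ and, if $k>1$, that the last row was $a_{k-1}^-$. In that case $a_{k-1}^+$ has residual zero by (a). By (b) and (c), the rows $a_k^\pm$ have scores $|2\pm\tau_k/2|\,T_k(1+O(\eps_k))$, and every other score is at most $T_k(1+O(\eps_k))$. Here we used $\eps_{k-1}=O(\eps_k)$. Now $\tau_k\ge u_k^{-2}$, and $u_k^2\eps_k$ is uniformly small when $u_0$ is large. So $a_k^+$ is the unique winner.

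This step is an orthogonal projection, because $k=1$ or $a_k^+\perp a_{k-1}^-$. The new error is $f_k-\ip{f_k}{a_k^+}a_k^+/\|a_k^+\|^2$. The scores outside pair $k$ are still at most $T_k(1+O(\eps_k))$. The residual of $a_k^-$ is now $(-\tau_k+O(\eps_k))T_k\ne0$. So this row is eligible, and by (c) its score is at least
$$\frac{\tau_k-O(\eps_k)}{\varphi(\eps_k)}\,T_k\ge\Big(1+\frac1{2u_k^2}\Big)T_k.$$
Hence $a_k^-$ is the unique winner. By Lemma \ref{step}, the two steps together project $f_k$ onto $\{a_k^+,a_k^-\}^\perp$. By (a), $f_{k+1}$ lies in this subspace and $f_k-f_{k+1}$ is a multiple of $a_k^+-a_k^-$. Thus $e_{2k}=f_{k+1}$.

\emph{The next $K$ steps.} At the error $f_{N+1}$, every $p_l$ has residual
$$\varrho=K^{-1/2}\ip{f_{N+1}}{\eta}\ge\frac{\|g_N\|}{4\sqrt K}>2T_N.$$
Suppose the error is $f_{N+1}-\varrho\sum_{l\in S}p_l$ for a proper subset $S$ of $\{1,\dots,K\}$, the last row being $a_N^-$ if $S=\emptyset$ and some $p_l$, $l\in S$, otherwise. The residual of $a_N^+$ has modulus at most $\frac{|S|}K\|g_N\|\,|\ip{v_N}{\xi}|\le\frac{|S|}KT_N$, which is zero if $S=\emptyset$. The residuals of the other rows $a_j^\pm$ do not depend on $S$, and are at most $T_N$ in modulus by (e). So all the pairs have scores at most $2T_N$, and an unused row $p_l$ is selected. It is orthogonal to the last row, so the step adds $l$ to $S$.

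These steps leave the component $\frac12g_N$ of the error unchanged. Hence $\|e_K\|\ge\|e_{2N+K}\|\ge\frac12\|g_N\|$. After dividing $b$ by $4e^{u_1}$, we get from \eqref{gnorm} and \eqref{uN}
$$\W(K)\ge c'_\varphi\,\mu_NK^{-\alpha}.$$

\emph{The size of $\mu_N$.} Since $\delta$ and $h_k$ are nonincreasing, $\log(1/\mu_N)\le1+\frac12\int_{u_0}^{u_N}\delta(u)\,du$. Write $\theta=\varphi(u^4e^{-u})-t$, so that $\chi=\theta+u^{-3/2}$. For $u\ge8$ we have
$$\tfrac12\delta\le\chi\le2\theta\,(1-4/u)+u^{-3/2}.$$
If $t=0$, then $c=2$. Using $\theta/u\le\frac12(\theta^2+u^{-2})$, we then have the sharper bound
$$\tfrac12\delta=\frac{\chi}{4-\chi}\le\frac{\chi+\chi^2}4\le\Big(\frac\theta4+2\theta^2\Big)(1-4/u)+O(u^{-3/2}).$$
The substitution $s=u^4e^{-u}$ gives $(1-4/u)\,du=-ds/s$. By \eqref{uN}, $s\ge K^{-1/2}/C_\varphi$ on the range of integration. Both lower bounds follow.
\end{proof}

\subsection{Sharp Rates and the Convergence Criterion}
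Algorithm 1 also makes sense for an infinite family of unit rows in a Hilbert space, with $x^*$ in their closed span and $b_i=\ip{a_i}{x^*}$, provided the maxima are attained. We call this an \emph{infinite system}.

\begin{theorem}\label{main}
Let $\varphi$ be a weight.
\begin{enumerate}
\item[(i)] If $t>0$, then $\W(k)=k^{-\alpha(t)+o(1)}$. If moreover $\int_0^1(\varphi(s)-t)\,ds/s<\infty$, as for MWRKO, then $\W(k)\asymp k^{-\alpha(t)}$.
\item[(ii)] If $t=0$, then
$$\log\frac1{\W(k)}=\frac14\int_{k^{-1/2}}^1\varphi(s)\,\frac{ds}s+O_\varphi\Big(1+\int_{k^{-1/2}}^1\varphi(s)^2\,\frac{ds}s\Big).$$
\item[(iii)] The following are equivalent: $\int_0^1\varphi(s)\,ds/s=\infty$; $\W(k)\to0$; $\|x^{(k)}-x^*\|\to0$ for every infinite system.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Theorems \ref{up2} and \ref{low}, since $I_1(k)=o(\log k)$. Part (ii) follows from Theorems \ref{up1} and \ref{low}, since $\varphi/(4+\varphi)\ge\varphi/4-\varphi^2/16$.

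For (iii), suppose first that the integral is finite. Then $t=0$, and $\inf_k\W(k)>0$ by (ii). Take the infinite version of Lemma \ref{seq}, the rows $a_k^\pm$ for all $k\ge0$, and $x^*=f_1$. The induction in Theorem \ref{low} gives $e_{2k}=f_{k+1}$ for all $k$, with a unique maximizer at every step. Here $\gamma=0$ and $\int_{u_0}^\infty\delta<\infty$, so $\inf_k\|f_k\|\ge\inf_k\|g_k\|>0$.

Now suppose that the integral is infinite. Then $\W(k)\to0$ by Theorem \ref{up1}. Assume that on some infinite system $\|e_k\|\ge2\epsilon>0$ for all $k$. Approximate $x^*$ within $\epsilon$ by a finite combination of rows. Let $B_0$ be the $\ell^1$-norm of its coefficients, and define $B_k$ by the recursion of Lemma \ref{growth}. Then $E_k\le R_kB_k+\epsilon\|e_k\|$, so $E_k\le2R_kB_k$. As in Lemma \ref{growth}, $z_k=\|e_k\|/(2B_k)$ is at most $1$ and tends to zero. The inequalities \eqref{ell} hold with $8$ in place of $4$. The rest of the proof of Theorem \ref{up1} then gives $\sum_j\ell_j=\infty$, a contradiction.
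\end{proof}

\noindent{\bf Remark 3.} The exponent $0.182\ldots$ of MWRK \cite{Sil,KS} is given by \eqref{alpha} with $\gamma M(\gamma)=1$, the formula for $M$ being used beyond $\gamma=1$. For MWRKO the equation is $\gamma M(\gamma)=1/2$. The factor two reflects the fact that an oblique step changes two coefficients. Since the bound for MWRK holds on every system, the error of MWRKO at step $K$ on the system of Theorem \ref{low} exceeds that of MWRK by a factor of order at least $K^{0.07}$. Thus the ranking in \cite[Remark 5]{WLBL}, which is based on upper bounds for the linear factors, is reversed for the dimension-free error.

\section{Examples}
The two examples below are computed exactly. They show that on a single small system either rule can be arbitrarily faster than the other. For $0<\epsilon\le1/20$ and $\vartheta\in\{0,1\}$ let
$$A=\begin{pmatrix}1&0&0&0\\1&-\vartheta\epsilon&-\vartheta\epsilon&-\epsilon\\0&1&0&0\\0&0&1&0\\0&1&-1&2\epsilon\end{pmatrix}.$$
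Rows $3,4,5$ form a slow cycle. If the last two rows selected are among them, the error is $(y,0,0,z)$, $(y,-2\epsilon z,0,z)$ or $(y,0,2\epsilon z,z)$. Suppose $0\le y/z\le\epsilon$. The remaining row of the three has score at least $1.4\epsilon|z|$, while rows $1$ and $2$ have scores at most $1.12\epsilon|z|$. So the remaining row is selected, whatever the weight. The step keeps $y$ and multiplies $z$ by $1$ or by $(1+4\epsilon^2)^{-1}$.

\begin{example}\upshape
Let $\vartheta=1$ and $x^*=(2,1,1,0)$, so that $|x^*|_A\le4$. MWRKO selects row $1$, then rows $3$ and $4$ in some order, and reaches $x^*$ in three steps.

The exact gain rule also starts with row $1$. It then prefers row $2$, whose gain is $2/\sqrt3>1$, and the error becomes $(0,\frac13,\frac13,-\frac23)$. The third row selected is $3$ or $4$, and the fourth is another of $3,4,5$. At this point $y=-\epsilon/(3+6\epsilon^2)$ and $z\le-0.6$. The method stays in the cycle while $|z|\ge1/3$. Its error is therefore at least $1/3$ during the first $\lfloor\epsilon^{-2}/7\rfloor$ steps.
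\end{example}

\begin{example}\upshape
Let $\vartheta=0$ and $x^*=(1,0,0,1)$. Every weight starts with row $1$, which leaves the error $(0,0,0,1)$. A weight with $\varphi(\epsilon)\le2/3$ then selects row $2$ and reaches $x^*$ in two steps. This includes the exact gain and the logarithmic weight.

MWRKO selects row $5$ instead, and its error becomes a multiple of $(0,-\epsilon,\epsilon,1)$. It next selects row $3$ or $4$, because row $2$ has norm greater than $1$. It is then in the cycle with $y=0$, so $\|e_k\|\ge(1+4\epsilon^2)^{-k}$ for all $k$. This is consistent with Theorem \ref{up2}, since here $|x^*|_A\ge1/(2\epsilon)$.
\end{example}

\section{Conclusion}
Giving weight to the angle can speed up the oblique method, but the long steps it favors can move the error into directions that the residual hardly detects. A dimension-free guarantee survives exactly when $\int_0^1\varphi(s)\,ds/s$ diverges. This admits the weight $1/\log(e/s)$ and excludes every power of $s$, including the exact gain. Among all weights, the rule of \cite{WLBL} has the best worst-case exponent, $0.1035\ldots$, and even this is smaller than the exponent for orthogonal projection. The exact exponent for the expected error of GRKO remains open.

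\begin{thebibliography}{99}
\bibitem{BW} Z.-Z. Bai and W.-T. Wu. On greedy randomized Kaczmarz method for solving large sparse linear systems. \emph{SIAM J. Sci. Comput.}, 40:A592--A606, 2018.
\bibitem{BCDD} A. R. Barron, A. Cohen, W. Dahmen and R. A. DeVore. Approximation and learning by greedy algorithms. \emph{Ann. Statist.}, 36:64--94, 2008.
\bibitem{BK} P. A. Borodin and E. Kopeck\'a. Alternating projections, remotest projections, and greedy approximation. \emph{J. Approx. Theory}, 260:105486, 2020.
\bibitem{DT} R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. \emph{Adv. Comput. Math.}, 5:173--187, 1996.
\bibitem{FCL} R.-E. Fan, P.-H. Chen and C.-J. Lin. Working set selection using second order information for training support vector machines. \emph{J. Mach. Learn. Res.}, 6:1889--1918, 2005.
\bibitem{GI} T. Glasmachers and C. Igel. Maximum-gain working set selection for SVMs. \emph{J. Mach. Learn. Res.}, 7:1437--1466, 2006.
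\bibitem{HWD} S. He, Z. Wang and Q.-L. Dong. Inertial randomized Kaczmarz algorithms for solving coherent linear systems. arXiv:2306.08185, 2023.
\bibitem{K} S. Kaczmarz. Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen. \emph{Bull. Int. Acad. Polon. Sci. Lett. A}, 35:355--357, 1937.
\bibitem{KS} J. M. Klusowski and J. W. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.
\bibitem{KT} S. V. Konyagin and V. N. Temlyakov. Rate of convergence of pure greedy algorithm. \emph{East J. Approx.}, 5:493--499, 1999.
\bibitem{LWBX} W. Li, Q. Wang, W. Bao and L. Xing. Kaczmarz method with oblique projection. \emph{Results Appl. Math.}, 16:100342, 2022.
\bibitem{LT1} E. D. Livshitz and V. N. Temlyakov. On the convergence of weak greedy algorithms. \emph{Proc. Steklov Inst. Math.}, 232:229--239, 2001.
\bibitem{LT2} E. D. Livshitz and V. N. Temlyakov. Two lower estimates in greedy approximation. \emph{Constr. Approx.}, 19:509--523, 2003.
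\bibitem{Mc} S. F. McCormick. The methods of Kaczmarz and row orthogonalization for solving linear equations and least squares problems in Hilbert space. \emph{Indiana Univ. Math. J.}, 26:1137--1150, 1977.
\bibitem{NW} D. Needell and R. Ward. Two-subspace projection method for coherent overdetermined systems. \emph{J. Fourier Anal. Appl.}, 19:256--269, 2013.
\bibitem{Sil} A. V. Sil'nichenko. Rate of convergence of greedy algorithms. \emph{Math. Notes}, 76:582--586, 2004.
\bibitem{ST} A. S. Spivak and V. N. Temlyakov. On weak greedy algorithms. arXiv:2604.26064, 2026.
\bibitem{SV} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15:262--278, 2009.
\bibitem{SHZX} Y. Su, D. Han, Y. Zeng and J. Xie. On greedy multi-step inertial randomized Kaczmarz method for solving linear systems. arXiv:2308.00467, 2023.
\bibitem{T} V. N. Temlyakov. Weak greedy algorithms. \emph{Adv. Comput. Math.}, 12:213--227, 2000.
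\bibitem{WLBL} F. Wang, W. Li, W. Bao and L. Liu. Greedy randomized and maximal weighted residual Kaczmarz methods with oblique projection. arXiv:2106.13606, 2021.
\end{thebibliography}
\end{document}
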